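# Finite Mixture Regression with Many Gaussian or Poisson Targets: The Optimal Polynomial-Time Imputation Rate under Planted CSP Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite mixture regression with $n$ samples, $d$ features, $k$ components and $m$ targets that share a latent label. The natural parameters are bounded, and targets are missing completely at random. With unlimited computation, the mean squared error per entry falls to $O(\log k/m)$ as $n/d$ grows. We ask what polynomial time can achieve.

1. For Gaussian and Poisson targets and any fixed integer $t$, we attain error $O(k^{1/t}/m)$ in polynomial time once $n\ge Hd^t$, where $H$ does not depend on $d$ or $k$. The design is arbitrary, and no separation or initialization is needed. The estimator adapts to anomaly tasks and clustered tasks.
2. Under the planted constraint satisfaction (CSP) conjecture of Feldman, Perkins and Vempala, this order is optimal with $d^{t+1-\delta}$ samples, for fixed large $m,k$ and half of the entries observed. If some targets are Gaussian, this lower bound requires an arbitrarily small fraction of outlier samples.
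3. For all of Gaussian, Poisson and Bernoulli targets, a one-pass method attains $O(k/m+kd\log(m+1)/n)$ when the mixture probabilities are at least of order $1/k$.

For Bernoulli targets and $t\ge2$, we prove only the lower bound.

## 1 Introduction

Finite mixture regression (FMR) describes a population made of $k$ groups, each with its own regression model. Liang et al. (2018) extended it to $m$ incomplete targets of different types that share one latent label. Their method, HERMIT, is evaluated largely by how well it imputes missing targets. Its premise is that additional targets make the latent structure easier to exploit. The available theory leaves three issues open.

- *Computation.* The oracle bounds concern the global minimizer of a non-convex criterion, which the EM algorithm need not find.
- *The value of a target.* The bounds do not improve with $m$. They do not say how many targets are needed to handle $k$ groups.
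- *Task structure.* Anomaly tasks and clustered tasks are handled by a separate detection stage without guarantees. Liang et al. list both the separate stage and the missing guarantees as open problems.

We address these issues for the estimation of all $nm$ natural parameters, including those of the missing entries. For Gaussian and Poisson targets, under the conditions of Corollary 1, the best risk attainable in polynomial time from $n=d^a$ samples has order
$$\min\Big\{1,\ \frac{k^{1/\lfloor a\rfloor}}{m}\Big\},\qquad a>1\text{ not an integer}.$$
Thus an efficient method pays $k/m$ for the unknown labels when $d\ll n\ll d^2$, pays $\sqrt k/m$ when $d^2\ll n\ll d^3$, and so on. The main features of the result are the following.

- The upper and lower bounds match without logarithmic factors. The lower bound is conditional on a planted CSP conjecture, and is supported by an unconditional bound for low-degree tests.
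- The upper bound needs no restricted eigenvalue, Fisher information, separation or minimum weight condition.
- The estimator is not told $k$, the task groups or the anomaly tasks. A sparse version applies when $d\gg n$.

The upper bound rests on a simple observation. For any $k$ points $u_1,\dots,u_k$ and *any* center $\varphi$, the tensors $(u_r-\varphi)^{\otimes t}$ span at most $k$ dimensions, and the moments of order up to $2t$ determine this span. The resulting noise bound is proportional to the distance from $\varphi$. A convex program that is repeatedly re-centered therefore halves its squared error until that error reaches order $k^{1/t}$.

Section 2 reviews earlier work. Section 3 gives the model and the estimator, and Section 4 gives extensions. Section 5 states the theorems, and Section 6 concludes. Proofs are in the appendices.

## 2 Background & Related Work

Städler et al. (2010) and Liang et al. (2018) bound the risk of globally optimal penalized likelihood estimators. Wang et al. (2023) analyze penalized EM, including for multivariate responses. Their theory assumes two components, Gaussian features, sufficient separation and a good starting point. Cao et al. (2026) learn single-target mixtures of linear regressions in polynomial time under a standard Gaussian design.

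A related model observes small batches of examples that share a label. Kong et al. (2020) and Diakonikolas et al. (2025) use higher moments to reduce the batch size to $k^{O(1/t)}$. They build on the sum-of-squares clustering methods of Hopkins and Li (2018) and Kothari et al. (2018). They assume isotropic features that are Gaussian or have certifiably bounded moments. Jain et al. (2023) allow hypercontractive, well-conditioned features. These works recover coefficients, which is impossible for arbitrary designs, whereas we estimate fitted values. The trace-norm bounds of Maurer and Pontil (2013), read with samples in the role of tasks, allow general bounded designs but give a floor of order $\sqrt{k/m}$.

We borrow several tools:

- regression of response moments on tensor powers of the features (Chaganty and Liang 2013);
- the low rank of lifted data, used for matrix completion by Ongie et al. (2017);
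- offset Rademacher processes (Liang, Rakhlin and Sridharan 2015);
- log-determinant potentials in online learning (Azoury and Warmuth 2001; Christiano 2014);
- prediction lower bounds derived from random CSPs (Daniely et al. 2013; Barak and Moitra 2016).

To our knowledge, the rate $k^{1/t}/m$ for arbitrary designs, its conditional optimality, and the two algorithms below are new.

## 3 Moment Regression and Proximal Decoding

### 3.1 Model Formulation and Estimation Criterion

The design $X\in\mathbb R^{n\times d}$ is fixed, with rows $x_i$. Sample $i$ has a coefficient matrix $B_i\in\mathbb R^{d\times m}$ and natural parameters $\varphi_i=B_i^\top x_i$. The $B_i$ are independent draws from an unknown law $\nu$. FMR is the case in which $\nu$ has at most $k$ atoms.

Given the $B_i$, the targets $y_{ij}$ are independent, with densities proportional to $\exp\{y\varphi_{ij}-b_j(\varphi_{ij})\}$. Each target is Gaussian with unit variance, Poisson or Bernoulli. We observe $y_{ij}$ when $\omega_{ij}=1$. The $\omega_{ij}$ are independent Bernoulli($\varpi$) variables, independent of everything else. Write $\Omega_i=\{j:\omega_{ij}=1\}$. The probability $\varpi>0$ and a bound $K\ge1$ on $|\varphi_{ij}|$ are known.

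The loss of an estimator is
$$\mathcal E=\frac1{nm}\sum_{i=1}^n\|\hat\varphi_i-\varphi_i\|^2 .$$
On $[-K,K]$ it is equivalent, up to constants, to the excess squared error of imputation and to the average Kullback–Leibler divergence per entry.

### 3.2 Moment Regression

Fix an integer $t\ge1$, and put $q=(m+1)^t$ and $p=(md+1)^t$. Define the lifts
$$v(u)=(1,u)^{\otimes t}\in\mathbb R^q,\qquad w(B)=(1,\operatorname{vec}B)^{\otimes t}\in\mathbb R^p .$$
Then $v(B^\top x_i)=A_iw(B)$ for a known matrix $A_i$. Hence the moment matrix of sample $i$ is
$$M_i:=\mathbb E\,v(\varphi_i)v(\varphi_i)^\top=A_iW^*A_i^\top,\qquad W^*=\mathbb E\,w(B)w(B)^\top\succeq0 .$$

Each entry of $v(\varphi_i)v(\varphi_i)^\top$ is a monomial $\prod_j\varphi_{ij}^{a_j}$ of degree at most $2t$. We estimate it by
$$\prod_{j:a_j>0}\frac{\omega_{ij}}{\varpi}\,h_{j,a_j}(y_{ij}),$$
where $h_{j,a}$ is the nearly unbiased estimator of $\varphi^a$ given in Lemma 1. These estimates form a $q\times q$ matrix $S_i$. We solve
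$$\hat W\in\arg\min_{W\succeq0}\sum_i\|S_i-A_iWA_i^\top\|_F^2\quad\text{s.t. all diagonal entries of each }A_iWA_i^\top\text{ are}\le K^{2t},\tag{1}$$
and set $\hat M_i=A_i\hat WA_i^\top$.

### 3.3 Imputation of Missing Targets

A *pseudo-expectation* is a linear functional $L$ on polynomials of degree at most $2t$ in $u\in\mathbb R^m$, with $L(1)=1$ and $L(vv^\top)\succeq0$. Evaluation at a point is an example. Define
$$\rho_c(L)=L(\|u-c\|^{2t})^{1/2t},\qquad \ell_i(a)=\sum_{j\in\Omega_i}\{b_j(a_j)-y_{ij}a_j\}.$$
Let $c_0=\frac\varpi2\min_j\min_{[-K,K]}b_j''$ and $\lambda=c_0/10$.

Each sample is decoded separately. Start from $c=0$, and repeat the following step $\lceil\log_2m\rceil$ times. Solve
$$\begin{aligned}\min_{L,\,r}\quad&\ell_i(L(u))+\lambda r^2\\ \text{s.t.}\quad&L(vv^\top)\preceq q^2(\hat M_i+q^{-4}I),\quad L(u)\in[-K,K]^m,\quad\rho_c(L)\le r,\end{aligned}\tag{2}$$
and replace $c$ by $L(u)$. Here $L$ ranges over pseudo-expectations, and $r$ ranges over the powers of two in $[1,4K\sqrt m]$. The final $c$ is $\hat\varphi_i$. If a step is infeasible, we return $0$.

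Problem (1) is convex, and so is (2) for each $r$. As usual, we treat convex programs of polynomial size as solvable in polynomial time. The total cost is polynomial in $n$ and $p$.

## 4 Extensions

### 4.1 Anomaly Tasks, Clustered Tasks and Outlier Samples

The tasks may split into unknown groups, each with its own latent label. Some tasks may have coefficients that follow no finite mixture, and a very small fraction of samples may violate the structure altogether. The estimator (1)–(2) is used unchanged in all these cases. Condition 2 below describes them.

### 4.2 High-Dimensional Features

Suppose that the entries of $X$ lie in $[-1,1]$ and that every column of $B$ has $\ell_1$ norm at most a known $R\ge1$. We then add to (1) the entrywise constraint
$$\|W\|_1\le(1+mR)^{2t}.\tag{3}$$

### 4.3 Bernoulli Targets and Feature-Dependent Mixture Probabilities

One binary observation gives no nearly unbiased estimate of the powers of its natural parameter, so (1) does not cover Bernoulli targets. For $t=1$ we give a second method that covers all three types. It allows $B_i=B^{(z_i)}$, where the labels $z_i\in\{1,\dots,k\}$ are independent and
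$$\mathbb P(z_i=r)\ge1/\kappa\quad\text{for all }i,r,\tag{4}$$
with $\kappa$ known. These probabilities may depend on $x_i$ in any way.

Passing to a basis of its column space, assume that $X$ has full column rank. Let $a_{ij}=e_j\otimes x_i\in\mathbb R^{md}$, and let $X_i$ have rows $a_{ij}^\top$ for $j\in\Omega_i$. Extend $b_j'$ from $[-K,K]$ along its tangent lines to a function $\psi_j$ on $\mathbb R$. Choose $c_1\in(0,1]$ with $c_1\le\psi_j'\le1/c_1$. Put
$$\gamma=\frac{c_1^2}{16\kappa},\qquad P_1=\frac\gamma m\sum_{i,j}a_{ij}a_{ij}^\top .$$

For $i=1,\dots,n$, find the unique solution of the ridge equation
$$P_i\hat\beta_i=\sum_{j\in\Omega_i}\{y_{ij}-\psi_j(a_{ij}^\top\hat\beta_i)\}a_{ij}.\tag{5}$$
Output $\hat\varphi_{ij}=a_{ij}^\top\hat\beta_i$, clipped to $[-K,K]$. Then update
$$P_{i+1}=P_i+\gamma X_i^\top N_iX_i-\frac{P_i\hat\beta_i\hat\beta_i^\top P_i}{2\hat\beta_i^\top P_i\hat\beta_i},\qquad N_i=(I+X_iP_i^{-1}X_i^\top)^{-1}.\tag{6}$$
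The fraction is taken to be zero if $\hat\beta_i=0$. The update halves the penalty along the fitted coefficients and raises it slightly in the directions just observed. Note that $P_{i+1}\succeq P_i/2\succ0$.

## 5 Theoretical Analysis

### 5.1 Notations and Conditions

The letter $C$ denotes constants that depend only on $t$, $K$ and $\varpi$.

**Condition 1.** Almost surely, $|\varphi_{ij}|\le K$ for all $i,j$.

**Condition 2.** We have $\nu=(1-\alpha)\nu_0+\alpha\nu_1$ with $0\le\alpha\le q^{-5}$. The tasks are partitioned into sets $T_1,\dots,T_G$. Under $\nu_0$, the submatrix of $B$ with columns in $T_g$ takes at most $k_g\le\infty$ values.

The weights, the dependence between groups and the outlier law $\nu_1$ are otherwise unrestricted. Define
$$\Gamma_t=\Big(\sum_{g=1}^G\min\{k_g^{1/t},|T_g|\}^{1/2}\Big)^2 .$$
For FMR, $\Gamma_t=\min\{k^{1/t},m\}$. If $m_0$ anomaly tasks have arbitrarily distributed coefficients, then $\Gamma_t\le2k^{1/t}+2m_0$.

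**Lemma 1.** *For a Gaussian or Poisson target and $1\le a\le2t$, there is an explicit polynomial $h_{j,a}$ such that, for $|\varphi|\le K$,*
$$|\mathbb E_\varphi h_{j,a}(y)-\varphi^a|\le q^{-11},\qquad\mathbb E_\varphi h_{j,a}(y)^2\le CV .$$
*Here $V=1$ if all targets are Gaussian, and $V=(C\log q)^{C\log q}$ otherwise.*

Put $H=q^{27}V^{2t}$. This is polynomial in $m$ for Gaussian targets, and is $m^{O(\log\log m)}$ when Poisson targets are present.

### 5.2 Results for the Two Estimators

**Theorem 1.** *Suppose that every target is Gaussian or Poisson and that Conditions 1 and 2 hold. If $n\ge Hd^t$, then for every design the estimator (1)–(2) satisfies*
$$\mathbb E\,\mathcal E\le C\,\Gamma_t/m .$$
*In the setting of Section 4.2, the estimator with constraint (3) satisfies the same bound when $n\ge HR^{4t}\log(2d)$.*

**Theorem 2.** *Suppose that the targets are Gaussian, Poisson or Bernoulli, and that Condition 1 and (4) hold. For every design and all $n$, the estimator (5)–(6) satisfies*
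$$\mathbb E\,\mathcal E\le C\kappa\Big(\frac1m+\frac{d\log(m+1)}n\Big).$$

When $\kappa\asymp k$, the second term matches, up to the logarithm, the parametric rate for known labels.

**Remark.** Exhaustive search in FMR attains risk $O(\log k/m+kd\log(m+1)/n)$. For each labelling, the natural parameters lie in a bounded part of a space of dimension at most $kmd$. An entrywise $m^{-1/2}$-net of the model therefore has log-cardinality $n\log k+O(kmd\log(m+1))$. The standard risk bound for maximum likelihood over a finite set then applies.

### 5.3 Lower Bounds

A *clause* consists of $\ell$ distinct indices $(i_1,\dots,i_\ell)$, drawn uniformly from $\{1,\dots,N\}$, and signs $s\in\{\pm1\}^\ell$. Under the *null law*, the signs are uniform.

The *planted law* is specified by a distribution $Q$ on $\{\pm1\}^\ell$, a noise level $\alpha_0$ and an assignment $\sigma\in\{\pm1\}^N$. With probability $\alpha_0$ the signs are uniform. Otherwise $s_j=\zeta_j\sigma_{i_j}$, where $\zeta\sim Q$.

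The following hypothesis is implied by Conjecture 1.5 of Feldman et al. (2018).

**Hypothesis (planted CSP).** Fix $\alpha_0\in(0,1)$, $\delta>0$, and a law $Q$ whose marginals on any $r-1$ coordinates are uniform. No polynomial-time test using at most $N^{r/2-\delta}$ clauses is correct with probability at least $2/3$, for all large $N$, under the null law and under every planted law.

**Theorem 3.** *Assume the hypothesis. Fix $t$, the target types, $K\ge1$, $\varpi=1/2$, and $m,k$ with $\min\{m,k^{1/t}\}\ge48t$. Let $n=\lfloor d^a\rfloor$ for a rational $a\in(0,t+1)$. For every polynomial-time estimator and infinitely many $d$, there is a binary design and a law $\nu$ satisfying Condition 1 such that*
$$\mathbb E\,\mathcal E\ge\frac1{256}\min\Big\{1,\frac{k^{1/t}}m\Big\}.$$
*The law $\nu$ can be chosen as follows.*

*(a) If no target is Gaussian, $\nu$ has at most $k$ atoms, each of weight at least $1/k$.*

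*(b) For any target types and any fixed $\alpha\in(0,1)$, $\nu=(1-\alpha)\nu_0+\alpha\nu_1$, where $\nu_0$ has at most $k$ atoms.*

Appendix H gives an unconditional low-degree bound with the same threshold, for all target types and $\alpha=0$. Combining Theorems 1–3 gives the rate.

**Corollary 1.** *In the setting of Theorem 3, let $t<a<t+1$. As $d\to\infty$, the smallest limit superior of the worst-case risk attainable in polynomial time has order $\min\{1,k^{1/t}/m\}$, with constants depending only on $t$ and $K$. This holds for each of the following classes with at most $k$ components:*

- *Poisson targets and no outliers;*
- *Gaussian and Poisson targets in any combination, with any fixed outlier fraction $\alpha\in(0,q^{-5}]$;*
- *for $t=1$, Bernoulli and Poisson targets, no outliers, and weights at least $1/k$.*

## 6 Discussions & Conclusions

Additional targets reduce the imputation error at the rate $1/m$, for every design. Under the planted CSP hypothesis, the constraint of polynomial time changes the numerator from $\log k$ to a power of $k$. That power falls in steps as $n$ passes successive powers of $d$.

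The results have three main limits. For Bernoulli targets and $t\ge2$, we have no matching upper bound. The factor $H$ is large and not optimized, so Theorem 1 is not a practical recipe, and we report no experiments. Finally, we do not recover labels or coefficients, which need not be identifiable under our assumptions.

## Appendix A: Definitions

A pseudo-expectation is nonnegative on every sum of squares (SOS) of degree at most $2t$. We use three consequences.

**(F1)** *If $f$ is affine, then $L(f)\le L(f^{2t})^{1/2t}$.*

The function $s^{2t}$ minus its tangent line at $s=L(f)$ is a nonnegative univariate polynomial, hence SOS. Substitute $s=f$ and apply $L$.

**(F2)** *We have $\rho_\varphi(L)^2\le4\rho_c(L)^2+4\|c-\varphi\|^2$.*

Let $f=\|u-\varphi\|^2$, $s=\|u-c\|^2$ and $s_0=\|c-\varphi\|^2$. Both $f$ and $2s+2s_0-f$ are SOS, so $(2s+2s_0)^t-f^t$ is SOS. The polynomial $2^{t-1}(s^t+s_0^t)-(s+s_0)^t$ is nonnegative for $s\ge0$. It therefore equals $p_0(s)+sp_1(s)$ with $p_0,p_1$ SOS, and so it is SOS in $u$. Thus $\rho_\varphi^{2t}\le2^{2t-1}(\rho_c^{2t}+s_0^t)$, which gives the claim.

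**(F3)** *Let $g$ have independent symmetric coordinates with $\mathbb Eg_j^{2t}\le S^{2t}$. For any set $T$ of tasks,*
$$\mathbb E\,L\big(\langle g_T,(u-\varphi)_T\rangle^{2t}\big)\le(tS^2)^t\rho_\varphi(L)^{2t}.$$

Only the squared monomials $\prod_j(u_j-\varphi_j)^{2a_j}$ with $\sum_ja_j=t$ survive the expectation. Since $(2a)!\ge2^aa!$, each has coefficient at most $(2t-1)!!\,S^{2t}\,t!/\prod_ja_j!$. Compare with the expansion of $\|u-\varphi\|^{2t}$, and use $(2t-1)!!\le t^t$.

## Appendix B: The Empirical Process

Let $\epsilon_j$ be independent random signs, and let $o(\theta)$ be a deterministic offset. For independent random functions $F_j$, the usual symmetrization argument gives
$$\mathbb E\sup_\theta\Big\{\sum_j(\mathbb EF_j-F_j)(\theta)-o(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{2\sum_j\epsilon_jF_j(\theta)-o(\theta)\Big\}.\tag{7}$$
If $f_j$ is $l_j$-Lipschitz, then
$$\mathbb E\sup_\theta\Big\{\sum_j\epsilon_jf_j(a_j(\theta))-o(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{\sum_j\epsilon_jl_ja_j(\theta)-o(\theta)\Big\}.\tag{8}$$
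To prove (8), condition on all signs but one, and write $\mathcal R$ for the remaining terms. Averaging over that sign gives
$$\tfrac12\sup_{\theta,\theta'}\{f_j(a_j(\theta))-f_j(a_j(\theta'))+\mathcal R(\theta)+\mathcal R(\theta')\}.$$
Apply the Lipschitz bound, drop the absolute value by symmetry, and repeat for each $j$.

**Lemma 2.** *Let $g_1,\dots,g_n$ be independent and symmetric, with variances at most $S^2$. Let $u_i\in\mathbb R^p$ and $\mathcal W=\{W\succeq0:u_i^\top Wu_i\le1\text{ for all }i\}$. Then*
$$\mathbb E\sup_{W\in\mathcal W}\sum_ig_i\,u_i^\top Wu_i\le2\sqrt e\,S\sqrt{np}.$$

*Proof.* For $\xi\sim N(0,W)$, put
$$\chi_i(W)=\mathbb E\cos(u_i^\top\xi)=\exp(-u_i^\top Wu_i/2)\in[e^{-1/2},1].$$
The map $-2\log$ is $2\sqrt e$-Lipschitz on this interval. By (8), applied conditionally on the $|g_i|$, it suffices to show that $\mathbb E\sup_W\sum_ig_i\chi_i(W)\le S\sqrt{np}$.

Since $\mathbb E\sum_i(u_i^\top\xi)^2\le n$, for every $\mu>0$ we have
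$$\sum_ig_i\chi_i(W)\le\mu n+\sup_{\xi\in\mathbb R^p}\Big\{\sum_ig_i\cos(u_i^\top\xi)-\mu\sum_i(u_i^\top\xi)^2\Big\}.$$
By (8) again, removing the cosine can only increase the expected supremum. The supremum then equals $\|\Pi g\|^2/(4\mu)$ for an orthogonal projection $\Pi$ of rank at most $p$. Its mean is at most $S^2p/(4\mu)$. Optimizing over $\mu$ finishes the proof. ∎

## Appendix C: Lemmas

**Lemma 3.** *Under the assumptions of Theorem 1,*
$$\frac1n\sum_i\mathbb P\big(\|\hat M_i-M_i\|_{\rm op}>q^{-4}\big)\le C/q .$$

*Proof.* When (3) is not imposed, we may project the columns of $B$ onto the row space of $X$, which makes $B$ bounded. In both settings $W^*$ exists and is feasible. Hence
$$\sum_i\|\hat M_i-M_i\|_F^2\le2\sum_i\langle S_i-M_i,\hat M_i-M_i\rangle .$$
The entries of $M_i$ and $\hat M_i$ are at most $K^{2t}$ in absolute value. By Lemma 1 and conditional independence, each entry of $S_i$ has bias at most $Cq^{-11}$ and variance at most $CV^{2t}$. The bias contributes at most $Cnq^{-9}$ to the right side.

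For the centered part, the terms involving $M_i$ have mean zero. Treat each of the $q^2$ entries of $\hat M_i$ separately. By (7), we must bound $\mathbb E\sup_W\sum_ig_i\,f_i^\top Wf_i'$. Here $f_i,f_i'$ are two rows of $A_i$, and the $g_i$ are independent and symmetric with variance at most $CV^{2t}$.

The quantity $f_i^\top Wf_i'$ is the difference of the quadratic forms of $W$ at $(f_i+f_i')/2$ and $(f_i-f_i')/2$. Each of these is at most $K^{2t}$. Lemma 2 therefore gives the bound $CV^t\sqrt{np}$.

Under (3), the entries of $A_i$ lie in $[-1,1]$. Hölder's inequality and the maximal inequality for Rademacher sums give instead
$$CV^t(1+mR)^{2t}\sqrt{n\log(2p^2)}.$$

We have $p\le qd^t$, $(1+mR)^{2t}\le q^2R^{2t}$ and $\log(2p^2)\le Cq\log(2d)$. In each setting, the assumed sample size makes the corresponding bound at most $Cnq^{-11}$. Summing over entries gives $\mathbb E\sum_i\|\hat M_i-M_i\|_F^2\le Cnq^{-9}$. Markov's inequality finishes the proof. ∎

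Let $\mathcal L_i$ be the deterministic set of pseudo-expectations satisfying
$$L(vv^\top)\preceq q^2(M_i+2q^{-4}I).$$

**Lemma 4.** *Assume Conditions 1 and 2, and fix $\varphi\in[-K,K]^m$. Let $g$ have independent symmetric coordinates with $\mathbb Eg_j^{2t}\le C$. There is a random variable $Z\ge0$ with $\mathbb EZ^2\le C\Gamma_t$ such that*
$$\langle g,L(u)-\varphi\rangle\le Z\,(\rho_\varphi(L)+1)\qquad\text{for all }L\in\mathcal L_i .$$

*Proof.* Fix one group $T$ of the partition, and let $k_T$ be its number of values.

*Step 1: the centered lift lies near a small subspace.* We have $(u-\varphi)_T^{\otimes t}=Jv(u)$, where $J$ is the $t$-th tensor power of the linear map $(u_0,u)\mapsto(u-u_0\varphi)_T$. Thus $\|J\|_F^2\le((1+K^2)m)^t\le Cq$. Let
$$\mathcal U=\operatorname{span}\{Jv(B^\top x_i):B\in\operatorname{supp}\nu_0\},\qquad\dim\mathcal U\le\min\{k_T,|T|^t\}.$$

Let $M_i^0$ be the moment matrix under $\nu_0$. Since $\|v(\varphi_i)\|^2\le K^{2t}q$ and $\alpha\le q^{-5}$, every $L\in\mathcal L_i$ satisfies
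$$L(vv^\top)\preceq q^2M_i^0+Cq^{-2}I.$$
Put $\Psi=JL(vv^\top)J^\top\succeq0$, and let $\Pi^\perp$ project onto $\mathcal U^\perp$. Because $\Pi^\perp JM_i^0=0$,
$$\operatorname{tr}(\Pi^\perp\Psi)\le Cq^{-2}\|J\|_F^2\le C/q.\tag{9}$$

*Step 2: the noise is small on that subspace.* Let $z=g_T^{\otimes t}$ and $\Sigma=\mathbb Ezz^\top$. Then $\|\Sigma\|_{\rm op}\le\mathbb E\|z\|^2\le Cq$. Define
$$Y=\sup\{(z^\top\xi)^2:\xi\in\mathcal U,\ \xi^\top\Sigma\xi\le1\}.$$
Null directions of $\Sigma$ are almost surely orthogonal to $z$. Expanding in a $\Sigma$-orthonormal basis of $\mathcal U$ modulo these directions gives $\mathbb EY\le\dim\mathcal U$.

Splitting any $\xi$ into its parts in $\mathcal U$ and $\mathcal U^\perp$ gives
$$(z^\top\xi)^2\le4Y\,\xi^\top\Sigma\xi+\big(4Y\|\Sigma\|_{\rm op}+2\|z\|^2\big)\|\Pi^\perp\xi\|^2 .$$
Write $\Psi=\sum_l\xi_l\xi_l^\top$ and sum this inequality over $l$. By (F3), $\operatorname{tr}(\Sigma\Psi)\le C\rho_\varphi(L)^{2t}$. Together with (9), this yields
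$$L\big(\langle g_T,(u-\varphi)_T\rangle^{2t}\big)=z^\top\Psi z\le C\big(Y+\|z\|^2/q\big)\big(\rho_\varphi(L)^{2t}+1\big).$$

By (F1), group $T$ contributes at most $Z_T(\rho_\varphi(L)+1)$, where $Z_T=C(Y+\|z\|^2/q)^{1/2t}$. Jensen's inequality gives $\mathbb EZ_T^2\le C\min\{k_T^{1/t},|T|\}$. Take $Z=\sum_TZ_T$ and apply Minkowski's inequality. ∎

## Appendix D: Proof of Lemma 1

For a Gaussian target, the Hermite polynomial $\mathrm{He}_a(y)$ is unbiased for $\varphi^a$ and has bounded second moment.

For a Poisson target, the function $(\log s)^a$ is analytic near $[e^{-K},e^K]$. Its Chebyshev series therefore converges geometrically. A truncation $\sum_{l\le D}\theta_ls^l$ with $D\le C\log q$ has uniform error at most $q^{-11}$. This polynomial is bounded by a constant on a fixed interval, so $|\theta_l|\le C^D$.

Take $h(y)=\sum_l\theta_l\,y(y-1)\cdots(y-l+1)$. Its mean is $\sum_l\theta_le^{l\varphi}$, as required. Since $\mathbb Ey^{2D}\le(CD)^{2D}$, its second moment is at most $(CD)^{2D}$ after enlarging $C$. ∎

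## Appendix E: Proof of Theorem 1

Call sample $i$ *regular* if $v(\varphi_i)v(\varphi_i)^\top\preceq q^2M_i$. Call it *accurate* if $\|\hat M_i-M_i\|_{\rm op}\le q^{-4}$.

The vector $v(\varphi_i)$ lies almost surely in the range of $M_i$, and $\mathbb E\,v(\varphi_i)^\top M_i^\dagger v(\varphi_i)\le q$. So regularity fails with probability at most $1/q$. Every sample has squared error at most $4K^2m$. By Lemma 3, the samples that are not both regular and accurate contribute at most $C/q\le C/m$ to $\mathbb E\mathcal E$.

*Noise bound.* Condition on a regular $\varphi=\varphi_i$. Put $F(a)=\ell_i(a)-\ell_i(\varphi)$, and let $\bar F(a)$ be its conditional mean. On $[-K,K]^m$ we have $\bar F(a)\ge c_0\|a-\varphi\|^2$. Define
$$\Xi=\sup\Big\{(\bar F-F)(L(u))-\tfrac\lambda4\rho_\varphi(L)^2:\ L\in\mathcal L_i,\ L(u)\in[-K,K]^m\Big\}.$$
Evaluation at $\varphi$ belongs to $\mathcal L_i$, so $\Xi\ge0$.

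The $j$-th summand of $F$ has Lipschitz constant at most $l_j=|y_{ij}|+\max_{[-K,K]}|b_j'|$. Apply (7), (8) and Lemma 4 with $g_j=\epsilon_jl_j$. This gives
$$\mathbb E\,\Xi\le\mathbb E\sup_{\rho\ge0}\{2Z(\rho+1)-\lambda\rho^2/4\}=\mathbb E\,(2Z+4Z^2/\lambda)\le C\Gamma_t .$$
The variable $\Xi$ does not involve $\hat M_i$, so the dependence of $\hat M_i$ on sample $i$ causes no difficulty.

*Contraction.* Suppose that the sample is also accurate. Then every $L$ feasible in (2) belongs to $\mathcal L_i$.

Let $c$ be the current center, and put $\Delta=\|c-\varphi\|$. Evaluation at $\varphi$ is feasible in (2) with a radius $r_0$ satisfying $r_0^2\le4\Delta^2+1$. Hence the optimal pair $(L,r)$, with $c'=L(u)$, satisfies
$$F(c')+\lambda r^2\le\lambda(4\Delta^2+1).$$
By (F2), $\rho_\varphi(L)^2\le4r^2+4\Delta^2$. Therefore
$$c_0\|c'-\varphi\|^2\le F(c')+\Xi+\lambda r^2+\lambda\Delta^2\le\Xi+\lambda+5\lambda\Delta^2 .$$
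Since $5\lambda=c_0/2$, we obtain
$$\|c'-\varphi\|^2\le\tfrac12\|c-\varphi\|^2+(\Xi+\lambda)/c_0 .$$

The initial squared error is at most $K^2m$. After $\lceil\log_2m\rceil$ steps it is at most $K^2+2(\Xi+\lambda)/c_0$. Take expectations, average over $i$, and divide by $m$. Since $\Gamma_t\ge1$, the theorem follows. ∎

## Appendix F: Proof of Theorem 2

Write $D_i=\operatorname{tr}(I-N_i)$, $\beta_r=\operatorname{vec}B^{(r)}$ and $\|\beta\|_P^2=\beta^\top P\beta$. We drop the index $i$ within a single sample.

**Step 1: degrees of freedom.** By (6),
$$P_i^{-1/2}P_{i+1}P_i^{-1/2}=I+\gamma E-ff^\top/2,$$
where $\|f\|\le1$, $0\preceq E\preceq I$ and $\operatorname{tr}E=D_i$. The determinant of this matrix is at least $\det(I+\gamma E)/2\ge2^{\gamma D_i-1}$. Also $P_{n+1}\preceq(m+1)P_1$. Multiplying over $i$ gives
$$\sum_iD_i\le\{n+md\log_2(m+1)\}/\gamma.\tag{10}$$

**Step 2: observed entries.** Restrict all vectors to $\Omega_i$, and define
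$$\bar\varphi=X_i\beta_{z_i},\qquad\xi=y-\psi(\bar\varphi),\qquad g=y-\psi(X_i\hat\beta),\qquad\delta=\bar\varphi-X_i\hat\beta .$$
Also put
$$U=\|\delta\|^2+\|\hat\beta\|_P^2,\qquad J=P+X_i^\top X_i,\qquad Y=\xi^\top(I-N)\xi .$$

The quadratic $\|\bar\varphi-X_i\beta\|^2+\|\beta\|_P^2$ has a minimizer $\beta^\circ$, with residual $N\bar\varphi$ and minimum value $\bar\varphi^\top N\bar\varphi$. Hence
$$U=\bar\varphi^\top N\bar\varphi+\|\hat\beta-\beta^\circ\|_J^2.\tag{11}$$
Since $X_iJ^{-1}X_i^\top=I-N$, the Cauchy–Schwarz inequality gives
$$\langle\delta,\xi\rangle\ge\langle N\bar\varphi,\xi\rangle-\sqrt{UY}.$$
Equation (5) says that $P\hat\beta=X_i^\top g$. Using $\psi_j'\ge c_1$, we get
$$\langle\bar\varphi,g\rangle=\|\hat\beta\|_P^2+\langle\delta,g\rangle\ge c_1U+\langle\delta,\xi\rangle\ge\frac{c_1}2U-\frac Y{2c_1}+\langle N\bar\varphi,\xi\rangle .$$
It follows that
$$\frac{\langle\bar\varphi,g\rangle^2}{\|\hat\beta\|_P^2}\ge c_1\langle\bar\varphi,g\rangle-\frac{c_1^2}4\|\hat\beta\|_P^2\ge\frac{c_1^2}4U-\frac Y2+c_1\langle N\bar\varphi,\xi\rangle.\tag{12}$$
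If $\hat\beta=0$, then $\langle\bar\varphi,g\rangle=\beta_{z_i}^\top P\hat\beta=0$, and (12) holds with left side zero.

Consider the potential $\Theta_i=\sum_r\|\beta_r\|_{P_i}^2\ge0$. Condition on the earlier samples and on $\Omega_i$, which fixes $P$ and $N$.

- By (4) and (11), the positive term in (6) increases $\Theta$ by at most $\gamma\kappa\,\mathbb EU=c_1^2\,\mathbb EU/16$.
- The negative term decreases $\Theta$ by at least half the left side of (12).
- We have $\mathbb E\langle N\bar\varphi,\xi\rangle=0$ and $\mathbb EY\le D_i/c_1$.

Thus
$$\mathbb E(\Theta_{i+1}-\Theta_i)\le-\frac{c_1^2}{16}\mathbb EU_i+\frac{\mathbb ED_i}{4c_1}.$$
Since $k\le\kappa$, we have $\Theta_1\le\gamma knK^2\le Cn$. Summing over $i$ gives
$$\sum_i\mathbb EU_i\le Cn+C\sum_i\mathbb ED_i.\tag{13}$$

**Step 3: missing entries.** Fix $j$. Let $\hat\beta'$ solve (5) with $\Omega_i\cup\{j\}$ in place of $\Omega_i$. For this fit, let $\delta_j'$ and $g_j'$ be the error and residual at coordinate $j$, and let $\tau_j$ be the $j$-th diagonal entry of $I-N$. We claim that
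$$(\hat\varphi_{ij}-\varphi_{ij})^2\le C\{\delta_j'^2+(1+\xi_j^2)\tau_j\}.\tag{14}$$

This is immediate if $j\in\Omega_i$. Otherwise put $s=a_j^\top J^{-1}a_j$, so that $\tau_j=s/(1+s)$. Subtract the two ridge equations and multiply by $\hat\beta'-\hat\beta$. This gives
$$c_1\|\hat\beta'-\hat\beta\|_J^2\le g_j'\,a_j^\top(\hat\beta'-\hat\beta).$$
Consequently
$$|a_j^\top(\hat\beta'-\hat\beta)|\le s|g_j'|/c_1\le Cs(|\xi_j|+|\delta_j'|).$$
If $s\le1$, then $s^2\le2\tau_j$, and (14) follows. If $s>1$, then $\tau_j>1/2$, and (14) follows from clipping.

The set $\Omega_i\cup\{j\}$ has the law of $\Omega_i$ given $j\in\Omega_i$. Moreover, $\tau_j$ is independent of $\xi_j$. Summing (14) over $j$ therefore gives
$$\mathbb E\|\hat\varphi_i-\varphi_i\|^2\le\frac C\varpi(\mathbb EU_i+\mathbb ED_i).$$
Combining this with (10) and (13) proves the theorem. ∎

## Appendix G: Proof of Theorem 3

We use the BCH construction of Alon et al. (1986). If $\ell+1$ is a power of two and $\ell\ge2t+1$, there is a list of $2(\ell+1)^t$ vectors in $\{\pm1\}^\ell$ whose uniform law $Q$ has uniform marginals on any $2t+1$ coordinates.

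Take the largest power of two $\ell+1$ with $\ell\le m$ and $2(\ell+1)^t\le k/2$. Then
$$\ell>\min\{m,k^{1/t}\}/16\ge3t,$$
so the construction applies. Let $d=\ell N$.

Suppose that an estimator has risk at most $\ell/(16m)$ on all the instances described, for all large $d$. We build a test from $n$ clauses. Since $a<t+1$, this contradicts the hypothesis with $r=2t+2$.

**From clauses to samples.** Given a clause, set $x=(e_{i_1},\dots,e_{i_\ell})\in\{0,1\}^d$. Targets $j>\ell$ receive natural parameter zero. Let $\mathsf P_s$ be the law of the first $\ell$ targets with natural parameters $s\in\{\pm1\}^\ell$. Write $\mathsf P_+$ for the case $s=(1,\dots,1)$, and $\bar{\mathsf P}$ for the average over $s$.

In case (b), take $\alpha_0=\alpha$ and draw $y\sim\mathsf P_s$. For each $\zeta$, the map $x\mapsto(\zeta_j\sigma_{i_j})_j$ is linear. So is each constant sign pattern, because every block of $x$ sums to one. Planted clauses therefore produce the stated model, with $\nu_0$ indexed by the list and $\nu_1$ indexed by all sign patterns.

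In case (a), we remove the outliers as follows. For Poisson and Bernoulli targets, $\mathsf P_s\le e^{3\ell}\mathsf P_+$. Put
$$\mathsf T_s=0.9\,\mathsf P_s+0.1\,\mathsf P_+,\qquad\alpha_0=e^{-3\ell}/10,\qquad\mathsf W_s=\frac{\mathsf T_s-\alpha_0\bar{\mathsf T}}{1-\alpha_0},$$
where $\bar{\mathsf T}$ is the average of the $\mathsf T_s$. Then $\mathsf W_s$ is a probability law, and it can be sampled by rejection from $\mathsf T_s$. Draw $y\sim\mathsf W_s$.

The average of the $\mathsf W_s$ is $\bar{\mathsf T}$, and $(1-\alpha_0)\mathsf W_s+\alpha_0\bar{\mathsf T}=\mathsf T_s$. So planted clauses produce an exact FMR model. Its components are those of the list together with one constant component, and all weights are at least $1/k$.

**The test.** Hide each target with probability $1/2$, run the estimator, and clip its output to $[-1,1]$. Let $\tilde y_{ij}$ be the affine function of $y_{ij}$ that has mean $\pm1$ when $\varphi_{ij}=\pm1$. Compute
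$$\mathcal T=\frac1{n\ell}\sum_i\ \sum_{j\le\ell,\ j\notin\Omega_i}\tilde y_{ij}\hat\varphi_{ij}.$$

Under the null law, each sample has law $\bar{\mathsf P}$ or, with probability at most $0.1$, law $\mathsf P_+$. Under the product law $\bar{\mathsf P}$, the hidden $\tilde y_{ij}$ are independent and centered given everything the estimator sees. Hence $\mathcal T\le1/20+o_P(1)$.

Under a planted law, condition on the natural parameters and on the estimator's input and randomness. The hidden $\tilde y_{ij}$ are then independent, with means $\varphi_{ij}=\pm1$ and bounded variances. Since $\varphi\hat\varphi\ge\{1-(\hat\varphi-\varphi)^2\}/2$ for $\varphi=\pm1$,
$$\mathcal T\ge\frac14-\frac m{2\ell}\mathcal E-o_P(1).$$
By Markov's inequality, $\mathcal E\le\ell/(4m)$ with probability at least $3/4$. On this event, $\mathcal T\ge1/8-o_P(1)$.

Comparing $\mathcal T$ with $1/10$ gives the forbidden test. So the risk exceeds $\ell/(16m)\ge\min\{1,k^{1/t}/m\}/256$ for infinitely many $d$. ∎

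## Appendix H: A Low-Degree Bound

Use the construction of case (b) with $\alpha_0=0$. Now draw the indices $i_j$ independently, use an independent uniform assignment $\sigma^{(j)}$ for each target, and reveal all entries. Given $\sigma$, this is an exact FMR model, for any target types. Let $\mathbb E_1$ refer to this law, and $\mathbb E_0$ to the null law $\bar{\mathsf P}$.

The statistic $\mathcal T$ above turns a good estimator into a test between these laws. The next result shows that statistics of low samplewise degree, in the sense of Brennan et al. (2021), do not separate them.

**Proposition 1.** *Let $n=\lfloor d^a\rfloor$ with $a<t+1$, and let $D=o(d^{1-a/(t+1)})$. If $f$ is a sum of square-integrable functions of at most $D$ samples each, then*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

*Proof.* The likelihood ratio of one sample is
$$\Lambda_\sigma=\mathbb E_{\zeta\sim Q}\prod_{j\le\ell}\big\{1+\zeta_j\sigma^{(j)}_{i_j}\eta_j(y_j)\big\},$$
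where $|\eta_j|\le1$ and $\mathbb E_0\eta_j=0$. For an independent copy $\sigma'$, put $O_j=\langle\sigma^{(j)},\sigma'^{(j)}\rangle/N$. Then
$$\chi:=\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}-1=\sum_{S\ne\emptyset}\Big(\mathbb E_Q\prod_{j\in S}\zeta_j\Big)^2\prod_{j\in S}O_j\,\mathbb E_0\eta_j^2 .$$
Only sets with $|S|\ge2t+2$ contribute, so $|\chi|\le2^\ell\max_j|O_j|^{2t+2}$.

Project the full likelihood ratio onto its Hoeffding components of orders $1$ to $D$. The Cauchy–Schwarz inequality and the bound $\mathbb EO_j^{2h}\le(h/N)^h$ give
$$\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\operatorname{Var}_0f}\le\sum_{s=1}^D\binom ns\mathbb E\chi^s\le\ell\sum_{s=1}^D\Big\{2^\ell n\Big(\frac{(t+1)D}N\Big)^{t+1}\Big\}^s .$$
The quantity in braces tends to zero. ∎
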